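# When Does Private Nonconvex Optimization Not Suffer in High Dimensions? Optimal Rates for Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with large embedding tables has many parameters, but the gradient of any one example involves few of them. For smooth nonconvex losses with $s$-sparse per-example gradients, Ghazi et al. (2024) gave an $(\varepsilon,\delta)$-differentially private algorithm that reaches empirical gradient norm $\tilde O(s^{1/8}(n\varepsilon)^{-1/4})$ from $n$ examples. They left open whether this rate is optimal and whether $s$ must be known. We show that the optimal rate in high dimensions is its square, $\tilde\Theta(s^{1/4}(n\varepsilon)^{-1/2})$. Gradient descent with dense isotropic noise attains it, without knowing $s$ and with no dependence on the dimension $d$. Under pure differential privacy, we show that the optimal rate is $\tilde\Theta(\min\{\sqrt{s/(n\varepsilon)},\sqrt{sd}/(n\varepsilon)\})$ in every dimension, and that the first term is also attainable for the population gradient. The pure-privacy algorithm is not computationally efficient. Both upper bounds build on the way Li et al. (2022) removed the dimension from private convex learning.

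## 1 Introduction

Recommendation and language models store a vector for every value of a categorical feature. An example reads only a few of these vectors, so its gradient is sparse. The Gaussian noise used for differential privacy (DP) is dense, and its norm grows with the size of the table. This mismatch has led to private optimizers that select coordinates or denoise the gradient [ZMH21, GHK+23, GGK+24].

Consider the standard goal of nonconvex optimization, a point with small gradient. Given a dataset $\mathcal D=(z_1,\dots,z_n)$, we want to privately find $x\in\mathbb R^d$ such that $\|\nabla F(x;\mathcal D)\|_2$ is small, where
$$F(x;\mathcal D)=\frac1n\sum_{i=1}^n f(x;z_i).$$
Suppose that every $\nabla f(x;z)$ has at most $s$ nonzero entries, whose positions may depend on both $x$ and $z$. Throughout the introduction we treat the Lipschitz constant, the smoothness and the initial gap as constants. Up to factors polylogarithmic in $n$, Ghazi, Guzmán, Kamath, Kumar and Manurangsi [GGK+24] obtained the rate
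$$\frac{\big(s\log(d/s)\log^3(1/\delta)\big)^{1/8}}{(n\varepsilon)^{1/4}}. \tag{1}$$
They listed its optimality among their open questions, and asked whether their rates can be achieved without knowing $s$. We address the following question.

> *How small can a private algorithm make the gradient of a nonconvex loss with sparse per-example gradients, and must it know the sparsity?*

Our starting point is the work of Li et al. [LLH+22] on convex losses, which has two ingredients. First, isotropic noise seen through an $r$-dimensional subspace has a size governed by $r$, and the algorithm need not know the subspace. Second, the error can be split into dyadic pieces, each of which has either small dimension or small magnitude. Their theorems need gradients to stay near fixed subspaces. Sparse gradients need not do so, as noted in [GGK+24]. We show that both ingredients nevertheless carry over, and obtain three results.

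1. **Approximate privacy.** One run of noisy gradient descent achieves the rate $\tilde O(s^{1/4}/\sqrt{n\varepsilon})$. The algorithm does not use $s$, and the bound does not contain $d$. It suffices that each example's gradients form a set of dimension at most $s$.
2. **Pure privacy.** A dyadic algorithm achieves $\tilde O(\min\{\sqrt{s/(n\varepsilon)},\sqrt{sd}/(n\varepsilon)\})$ for the empirical gradient and $\tilde O(\sqrt{s/(n\varepsilon)})$ for the population gradient. Smoothness and the initial gap enter only through logarithms.
3. **Lower bounds.** Up to logarithmic factors, the first rate is optimal for $d\ge n\varepsilon\sqrt s$. The pure empirical rate is optimal for every $d$, and the pure population rate is optimal for $d\ge n\varepsilon$.

## 2 Preliminaries

**Notation & Terminology.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Logarithms are natural unless a base is shown. A vector is $s$-sparse if it has at most $s$ nonzero entries, where $1\le s\le d$. The exponent conjugate to $p$ is $p^*$.

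### 2.1 Differentially Private Empirical and Population Stationarity

**Definition 2.1 (Differential Privacy [DR14]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(\mathcal D)\in O]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$$
for all events $O$ and all datasets $\mathcal D,\mathcal D'$ that differ by the replacement of one record. The case $\delta=0$ is called $\varepsilon$-DP, or pure DP.

The *empirical gradient norm* of an output $\hat x$ is $\mathbb E\|\nabla F(\hat x;\mathcal D)\|_2$. If the records are i.i.d. from $\mathcal P$, we put $F(x;\mathcal P)=\mathbb E_{z\sim\mathcal P}f(x;z)$. The *population gradient norm* is $\mathbb E\|\nabla F(\hat x;\mathcal P)\|_2$.

Besides basic composition, we use three standard facts.

**Lemma 2.2 ([BS16, MT07, DR14]).**

(a) An adaptive sequence of Gaussian mechanisms with $\ell_2$-sensitivities $\Delta_t$ and standard deviations $\sigma_t$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=\sum_t\Delta_t^2/(2\sigma_t^2)$.

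(b) Let $q$ be a score of sensitivity $\Delta$ on $N$ candidates. Drawing $v$ with probability proportional to $e^{-\beta q(v)}$ is $2\beta\Delta$-DP. The excess $q(v)-\min q$ has mean at most $(\log N)/\beta$. It exceeds $(\log N+\xi)/\beta$ with probability at most $e^{-\xi}$.

(c) On datasets that differ in $g$ records, an $(\varepsilon,\delta)$-DP algorithm satisfies the inequality of Definition 2.1 with parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$.

### 2.2 Differentially Private Gradient Descent

We use full-batch noisy gradient descent (DP-GD), with noise that grows over time and a private choice of the best iterate.

> **Algorithm 1: DP-GD with increasing noise**
>
> **Input:** dataset $\mathcal D$, Lipschitz constant $G$, smoothness $H$, horizon $T$, noise scale $\sigma$, privacy parameter $\varepsilon$.
>
> 1. Set $x_0=0$.
> 2. For $t=1,\dots,T-1$, draw $\zeta_t\sim\mathcal N(0,I_d)$ and set
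> $$x_t=x_{t-1}-\tfrac1H\big(\nabla F(x_{t-1};\mathcal D)+\sigma\sqrt t\,\zeta_t\big).$$
> 3. **Return** $x_t$, where $t\in\{0,\dots,T-1\}$ is drawn with probability proportional to $\exp\big(-\frac{n\varepsilon}{8G}\|\nabla F(x_t;\mathcal D)\|_2\big)$.

### 2.3 On the Dimension Dependence of Private Stationarity

Without sparsity, the empirical gradient norm can be made $\tilde O((\sqrt d/(n\varepsilon))^{2/3})$ [ABG+23, TC22] or $\tilde O(d^{2/3}/(n\varepsilon))$ [LUW24]. A polynomial dependence on $d$ is then unavoidable [ABG+23]. For sparse gradients in high dimensions, (1) is the best earlier bound we know of.

## 3 Dimension-Independence via Restricted Gradient Dimension

We replace the fixed subspaces of [LLH+22] by a condition that allows the relevant subspace to move.

**Definition 3.1 (Gradient Dimension).** A differentiable function $h:\mathbb R^d\to\mathbb R$ has *gradient dimension at most $s$* if the set $\{A\nabla h(x):x\in\mathbb R^d\}$ has empty interior for every linear map $A:\mathbb R^d\to\mathbb R^{s+1}$.

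A function with $s$-sparse gradients has this property, because each such set lies in a finite union of proper subspaces of $\mathbb R^{s+1}$.

**Assumption 3.2.** Each $f(\cdot;z)$ is differentiable on $\mathbb R^d$. Its gradient has $\ell_2$-norm at most $G$ and is $H$-Lipschitz. The target objective $\Phi$, which is $F(\cdot;\mathcal D)$ or $F(\cdot;\mathcal P)$, satisfies $\Phi(0)-\inf\Phi\le\Gamma$, where $\Gamma>0$.

We write $\kappa=H\Gamma/G^2$. The bound on the initial gap is used only for utility. Privacy holds on all datasets.

### 3.1 Bounds for the Empirical Gradient

**Theorem 3.3 (Approximate Privacy).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$, and suppose Assumption 3.2 holds. Set*
$$T=\lceil n\varepsilon\sqrt\kappa\rceil,\qquad \sigma=\frac{8G\sqrt{\log(1/\delta)\log(eT)}}{n\varepsilon}.$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-DP. If each $f(\cdot;z_i)$ has gradient dimension at most $s$, its output satisfies*
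$$\mathbb E\|\nabla F(\hat x;\mathcal D)\|_2\le12\,G\left(\frac{\sqrt{\kappa s\log(1/\delta)\log(eT)}}{n\varepsilon}\right)^{1/2}.$$

**Remark 3.4.** No parameter of the algorithm depends on $s$. For the nonconvex rate, this answers the adaptivity question of [GGK+24]. If $s$ is known, the factor $\log(eT)$ can be removed; see the end of Section 3.5.

For pure privacy, define
$$M=\lceil\log_2(2n^2(1+\kappa))\rceil,\qquad \Lambda=\log\big(3nM^2(2d+1)\big).$$

**Theorem 3.5 (Pure Privacy).** *Let $\varepsilon\in(0,1]$. Suppose Assumption 3.2 holds and all gradients $\nabla f(x;z)$ are $s$-sparse. There is an $\varepsilon$-DP algorithm with*
$$\mathbb E\|\nabla F(\hat x;\mathcal D)\|_\infty\le\frac{20\,G\sqrt s\,M^4\Lambda}{n\varepsilon}. \tag{2}$$
*Consequently,*
$$\mathbb E\|\nabla F(\hat x;\mathcal D)\|_2\lesssim G\min\left\{M^2\sqrt{\frac{s\Lambda}{n\varepsilon}},\ M^4\Lambda\,\frac{\sqrt{sd}}{n\varepsilon}\right\}. \tag{3}$$

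Up to logarithms, (2) is the error that the Laplace mechanism incurs when it releases a single gradient.

### 3.2 Bounds for the Population Gradient

**Theorem 3.6 (Population Gradient).** *Under the hypotheses of Theorem 3.5 with $\Phi=F(\cdot;\mathcal P)$, there is an $\varepsilon$-DP algorithm that, given $n$ i.i.d. records from $\mathcal P$, achieves*
$$\mathbb E\|\nabla F(\hat x;\mathcal P)\|_2\lesssim G\,M^{5/2}\sqrt{\frac{s\Lambda}{n\varepsilon}}.$$

The algorithms of Theorems 3.5 and 3.6 take $s$ as input and solve nonconvex minimization problems. They determine the statistical rate, and we make no claim of efficiency for them.

### 3.3 Lower Bounds

**Theorem 3.7 (Lower Bound).** *Let $\varepsilon\in(0,1]$ and $0\le\delta\le1/(1000n)$. Put*
$$\theta=\min\{1,\sqrt\kappa\},\qquad \tau=\min\{s,\log(1/(n\delta))\},$$
*with $\tau=s$ if $\delta=0$, and suppose $\theta n\varepsilon\ge6\sqrt{s\tau}$. There is a convex loss with $s$-sparse gradients such that every $(\varepsilon,\delta)$-DP algorithm, on some dataset satisfying Assumption 3.2, has*
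$$\mathbb E\|\nabla F(\hat x;\mathcal D)\|_2\gtrsim G\min\left\{\left(\frac{\theta\sqrt{s\tau}}{n\varepsilon}\right)^{1/2},\ \frac{\sqrt{d\tau}}{n\varepsilon}\right\}.$$
*If $\delta=0$, the same bound holds for the population gradient norm under some distribution.*

**Remark 3.8.** At the smallest sample size allowed, the lower bound has order $G\theta$. The output $\hat x=0$ already achieves this. Above that sample size, the theorems compare as follows.

- Let $\kappa\lesssim1$ and $d\ge n\varepsilon\sqrt s$. Then Theorem 3.3 is optimal in $n,\varepsilon,s,G,H,\Gamma$ up to logarithms. If also $\delta\le n^{-2}$ and $s\ge\log(1/\delta)$, its version for known $s$ is optimal up to a constant.
- Let $\kappa\gtrsim1$ and $\delta=0$. Up to logarithms, (3) is optimal for all $d$, and Theorem 3.6 is optimal for $d\ge n\varepsilon$.
- Let $\kappa\gtrsim1$ and $s=O(1)$. Then (3) is optimal up to logarithms for all $d$, even among $(\varepsilon,\delta)$-DP algorithms.

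### 3.4 Overview of Proof Techniques

The usual analysis of DP-GD charges $dH\nu^2/2$ for a perturbation with variance $\nu^2$ per coordinate. Following [LLH+22], we charge only for the directions that the loss can see. Here these directions depend on the example and on the current point. A gradient map whose image has dimension at most $s$ has a derivative of rank at most $s$. Gaussian integration by parts then reduces the charge to $sH\nu^2/2$, however the directions move. The best stopping time depends on $s$. Letting the variance grow linearly makes every prefix of the run nearly optimally calibrated, so we need not know which prefix is best.

For pure privacy we use a dyadic decomposition. A vector in an $\ell_1$-ball of radius $R$ has at most $2^j$ coordinates of size $2^{-j}R$ or more. We privately choose a near-minimizer one scale at a time. At coarse scales there are few choices, and at fine scales one record has little influence. Every scale therefore costs about the same, and the total error is $\tilde O(R\,G\sqrt s/(n\varepsilon))$.

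To turn small excess loss into a small gradient, we repeatedly add a norm penalty whose slope is twice the error per unit radius. Each round halves both the excess loss and the search radius. After logarithmically many rounds, the gradient is bounded by the total slope of the penalties, up to a negligible term.

The lower bound places many independent mean estimation problems on disjoint blocks of coordinates.

### 3.5 Proof of Theorem 3.3

We first bound the effect of noise on one example.

**Lemma 3.9.** *Let $h$ have a bounded, $H$-Lipschitz gradient and gradient dimension at most $s$. For all $x\in\mathbb R^d$ and $\nu\ge0$, and $\zeta\sim\mathcal N(0,I_d)$,*
$$\mathbb E\,h(x+\nu\zeta)\le h(x)+sH\nu^2/2.$$

*Proof.* By Rademacher's theorem, $\nabla h$ is differentiable at almost every $y$. Its derivative $\nabla^2h(y)$ has operator norm at most $H$. We claim that its rank is at most $s$.

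Otherwise there are linear maps $A:\mathbb R^d\to\mathbb R^{s+1}$ and $B:\mathbb R^{s+1}\to\mathbb R^d$ with $A\nabla^2h(y)B=I$. The continuous map
$$\varphi(u)=A\nabla h(y+Bu)-A\nabla h(y)$$
then satisfies $\varphi(u)=u+o(\|u\|_2)$. Choose $r>0$ such that $\|\varphi(u)-u\|_2\le r/2$ whenever $\|u\|_2\le r$. For $\|v\|_2\le r/2$, the map $u\mapsto v+u-\varphi(u)$ sends the closed ball of radius $r$ into itself. By Brouwer's theorem it has a fixed point, at which $\varphi(u)=v$. So the range of $A\nabla h$ contains a ball, contrary to Definition 3.1.

Hence $\operatorname{tr}\nabla^2h\le sH$ almost everywhere. Gaussian integration by parts is valid for Lipschitz functions. For $\nu>0$ it gives
$$\frac{d}{d\nu}\mathbb E\,h(x+\nu\zeta)=\mathbb E\langle\nabla h(x+\nu\zeta),\zeta\rangle=\nu\,\mathbb E\operatorname{tr}\nabla^2h(x+\nu\zeta)\le\nu sH.$$
Integrating from $0$ proves the lemma. ∎

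*Proof of Theorem 3.3.* Write $F=F(\cdot;\mathcal D)$.

**Privacy.** Both $\nabla F(x)$ and its norm have sensitivity $2G/n$. The iterates are covered by Lemma 2.2(a) with
$$\rho=\sum_{t=1}^{T-1}\frac{2G^2}{n^2\sigma^2t}\le\frac{\varepsilon^2}{32\log(1/\delta)},$$
so they are $(\varepsilon/2,\delta)$-DP. The final selection is $\varepsilon/2$-DP by Lemma 2.2(b).

**Bounding the best iterate.** Let $y_t=x_{t-1}-\nabla F(x_{t-1})/H$. Smoothness gives
$$F(y_t)\le F(x_{t-1})-\frac{\|\nabla F(x_{t-1})\|_2^2}{2H}.$$
Condition on $y_t$, apply Lemma 3.9 to each example with $\nu=\sigma\sqrt t/H$, and average. This yields
$$\mathbb EF(x_t)\le\mathbb EF(y_t)+\frac{s\sigma^2t}{2H}.$$
For $m\le T$, chain these inequalities from $x_0$ to $y_m$ and use $F(y_m)\ge F(0)-\Gamma$. We obtain
$$\frac1m\sum_{t=0}^{m-1}\mathbb E\|\nabla F(x_t)\|_2^2\le\frac{2H\Gamma}m+\frac{s\sigma^2(m-1)}2. \tag{4}$$
Take $m=\lceil2\sqrt{H\Gamma}/(\sigma\sqrt s)\rceil$. Since $\sigma\ge8G/(n\varepsilon)$, we have $m\le T$. The right side of (4) is then at most $\alpha^2:=2\sigma\sqrt{sH\Gamma}$. By Jensen's inequality,
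$$\mathbb E\min_{t<T}\|\nabla F(x_t)\|_2\le\alpha=4G\left(\frac{\sqrt{\kappa s\log(1/\delta)\log(eT)}}{n\varepsilon}\right)^{1/2}.$$

**Bounding the selection error.** By Lemma 2.2(b), selection adds at most $8G\log(T)/(n\varepsilon)$ in expectation. Let $u=n\varepsilon\sqrt\kappa$. Then $\log T\le\log(1+u)\le\sqrt u$ and $\alpha\ge4G\sqrt u/(n\varepsilon)$. The selection error is thus at most $2\alpha$, and the total is at most $3\alpha$. ∎

When $s$ is known, put $\sigma_0=8G\sqrt{\log(1/\delta)}/(n\varepsilon)$ and $T=\lceil\sqrt{2H\Gamma/s}/\sigma_0\rceil$. Use the noise $\sigma_0\sqrt T\,\zeta_t$ at every step, and return a uniformly random iterate. The bound on $\rho$ is unchanged. The right side of (4), with $m=T$, becomes $2H\Gamma/T+s\sigma_0^2(T-1)\le2\sigma_0\sqrt{2sH\Gamma}$. This proves the last claim of Remark 3.4.

### 3.6 Proof of Theorem 3.5

Let $L=G\sqrt s$. Sparsity gives $\|\nabla f(x;z)\|_1\le L$, so every loss is $L$-Lipschitz in $\ell_\infty$. We describe the algorithm for $p\in\{1,2\}$. The case $p=1$ is used here, and $p=2$ in Section 3.7.

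Fix a ball $W=\{x:\|x-c\|_p\le R\}$ and let $\gamma_j=2^{-j}R$. For $x\in W$, set $\pi_0(x)=c$. For $j\ge1$, obtain $\pi_j(x)-c$ by rounding each coordinate of $x-c$ toward zero to a multiple of $\gamma_j$. Then $\pi_j(W)\subseteq W$, and
$$\|x-\pi_j(x)\|_\infty\le\gamma_j,\qquad \pi_{j-1}\circ\pi_j=\pi_{j-1},\qquad |\pi_j(W)|\le(2d+1)^{2^{pj}}. \tag{5}$$
For the last bound, note that $u=(\pi_j(x)-c)/\gamma_j$ is an integer vector with $\|u\|_1\le\|u\|_p^p\le2^{pj}$. It is therefore a sum of $2^{pj}$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$.

> **Algorithm 2: Dyadic minimization on a ball**
>
> **Input:** dataset $\mathcal D_0$ of size $n_0$, ball $W$, public continuous penalty $Q$, depth $J$, budget $\varepsilon_0$.
>
> 1. Set $\Psi=F(\cdot;\mathcal D_0)+Q$ and $v_0=c$. Define $q_j(v)=\inf\{\Psi(x):x\in W,\ \pi_j(x)=v\}$.
> 2. For $j=1,\dots,J$, draw $v_j$ from $\{v\in\pi_j(W):\pi_{j-1}(v)=v_{j-1}\}$ with probability proportional to $e^{-\beta_jq_j(v)}$, where $\beta_j=n_0\varepsilon_0/(4JL\gamma_{j-1})$.
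> 3. **Return** a minimizer of $Q$ on $\{x\in W:\|x-v_J\|_\infty\le\gamma_J\}$, breaking ties by a fixed rule.

Put $\xi=\log(3nM^2)$. By (5),
$$\log|\pi_j(W)|+\xi\le2^{pj}\Lambda. \tag{6}$$

**Lemma 3.10.** *Algorithm 2 is $\varepsilon_0$-DP. With probability at least $1-Je^{-\xi}$, its output satisfies*
$$\Psi(\hat x)-\min_W\Psi\le LR\left(\frac{8J\Lambda}{n_0\varepsilon_0}\sum_{j=1}^J2^{(p-1)j}+2^{1-J}\right).$$

*Proof.* At level $j$, subtracting $F(v_{j-1};\mathcal D_0)$ from all scores does not change the sampling distribution. Every $x$ that occurs in one of these scores has $\pi_{j-1}(x)=v_{j-1}$. Hence
$$|f(x;z)-f(v_{j-1};z)|\le L\gamma_{j-1}\quad\text{for all }z.$$
The shifted scores therefore have sensitivity $2L\gamma_{j-1}/n_0$, and each level is $\varepsilon_0/J$-DP. Step 3 does not use the data.

By (5), the smallest score available at level $j$ is $q_{j-1}(v_{j-1})$. Lemma 2.2(b) and (6) show that, except with probability $e^{-\xi}$,
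$$q_j(v_j)-q_{j-1}(v_{j-1})\le\frac{2^{pj}\Lambda}{\beta_j}=\frac{8LRJ\Lambda}{n_0\varepsilon_0}\,2^{(p-1)j}.$$
These differences telescope, starting from $q_0(c)=\min_W\Psi$. Finally, every $x\in W$ with $\pi_J(x)=v_J$ satisfies $Q(\hat x)\le Q(x)$ and $\|\hat x-x\|_\infty\le2\gamma_J$. Thus $\Psi(\hat x)\le q_J(v_J)+2L\gamma_J$. ∎

We call this subroutine on a sequence of shrinking balls.

> **Algorithm 3: Iterated norm penalties**
>
> **Input:** exponent $p$, slope $\lambda>0$, and the data, depth and budget for each call to Algorithm 2.
>
> 1. Set $x_0=0$ and $Q_0=0$.
> 2. For $m=1,\dots,M$, put
> $$Q_m(x)=Q_{m-1}(x)+\lambda\|x-x_{m-1}\|_p,\qquad R_m=2^{1-m}\Gamma/\lambda.$$
> Let $x_m$ be the output of Algorithm 2 with penalty $Q_m$ on $W_m=\{x:\|x-x_{m-1}\|_p\le R_m\}$.
> 3. **Return** $x_M$.

Call round $m$ *successful* if
$$(\Phi+Q_m)(x_m)\le\min_{W_m}(\Phi+Q_m)+\lambda R_m/2.$$

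**Lemma 3.11.** *If all rounds are successful, then $\|\nabla\Phi(x_M)\|_{p^*}\le M\lambda+G/n$.*

*Proof.* We show by induction that
$$(\Phi+Q_m)(x_m)\le\inf_{\mathbb R^d}(\Phi+Q_m)+2^{-m}\Gamma. \tag{7}$$
For $m=0$ this is Assumption 3.2. Suppose it holds for $m-1$. Every $x\notin W_m$ satisfies
$$(\Phi+Q_m)(x)\ge\inf(\Phi+Q_{m-1})+2^{1-m}\Gamma\ge(\Phi+Q_{m-1})(x_{m-1})=(\Phi+Q_m)(x_{m-1}).$$
So the minimum of $\Phi+Q_m$ over $W_m$ is its global minimum. Since $\lambda R_m/2=2^{-m}\Gamma$, success gives (7).

Choose $u$ with $\|u\|_p=1$ and $\langle\nabla\Phi(x_M),u\rangle=-\|\nabla\Phi(x_M)\|_{p^*}$. Then $\|u\|_2\le1$, and $Q_M$ is $M\lambda$-Lipschitz in $\ell_p$. Comparing $x_M$ with $x_M+tu$ in (7) gives, for all $t\ge0$,
$$-2^{-M}\Gamma\le-t\big(\|\nabla\Phi(x_M)\|_{p^*}-M\lambda\big)+Ht^2/2.$$
Optimizing over $t$ yields $\|\nabla\Phi(x_M)\|_{p^*}\le M\lambda+\sqrt{2H\Gamma\,2^{-M}}$. The last term is at most $G/n$ by the choice of $M$. ∎

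*Proof of Theorem 3.5.* Run Algorithm 3 with $p=1$ and $\lambda=18LM^3\Lambda/(n\varepsilon)$. Every call uses the whole dataset, depth $J=M$ and budget $\varepsilon_0=\varepsilon/M$. By composition, the algorithm is $\varepsilon$-DP.

In round $m$, the bound of Lemma 3.10 is
$$LR_m\left(\frac{8M^3\Lambda}{n\varepsilon}+2^{1-M}\right)\le\frac{\lambda R_m}2.$$
Thus all rounds succeed except with probability at most $M^2e^{-\xi}\le1/n$. On failure the gradient still has norm at most $G$. Lemma 3.11 gives $\mathbb E\|\nabla F(x_M;\mathcal D)\|_\infty\le M\lambda+2G/n$, which implies (2).

To deduce (3), apply $\|v\|_2^2\le\|v\|_1\|v\|_\infty$ and $\|v\|_2\le\sqrt d\,\|v\|_\infty$ to $v=\nabla F(x_M;\mathcal D)$. Then use $\|v\|_1\le L$ and Jensen's inequality. ∎

### 3.7 Proof of Theorem 3.6

Let $n_0=\lfloor n/M\rfloor$. If $n_0\varepsilon<4\Lambda$, then $n\varepsilon\le5M\Lambda$, and returning $0$ satisfies the theorem. Otherwise put
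$$\omega=\sqrt{\Lambda/(n_0\varepsilon)},\qquad J=\lfloor\log_2(1/\omega)\rfloor,\qquad\lambda=68ML\omega.$$
Then $1\le J\le M$ and $\omega\le2^{-J}\le2\omega$. Run Algorithm 3 with $p=2$. Give each call a fresh batch of $n_0$ records, depth $J$ and budget $\varepsilon$. A record enters at most one call, so the algorithm is $\varepsilon$-DP.

Fix a round and condition on the earlier ones. Its ball $W$, with center $c$ and radius $R$, and its penalty are then fixed. Its batch $\mathcal D_0$ is still i.i.d. from $\mathcal P$. By Lemma 3.10, except with probability $Je^{-\xi}$, the empirical optimization error is at most
$$LR\big(16J\omega^22^J+2^{1-J}\big)\le20JLR\omega. \tag{8}$$

The same dyadic scales control the sampling error $E=F(\cdot;\mathcal P)-F(\cdot;\mathcal D_0)$. For $v\in\pi_j(W)$, the variable $f(v;z)-f(\pi_{j-1}(v);z)$ has absolute value at most $L\gamma_{j-1}$. By Hoeffding's inequality,
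$$|E(v)-E(\pi_{j-1}(v))|\le L\gamma_{j-1}\sqrt{2\cdot4^j\Lambda/n_0}\le3LR\omega$$
except with probability $2e^{-4^j\Lambda}$. By (6), this holds for all $j\le J$ and all $v\in\pi_j(W)$ except with probability $2Je^{-\xi}$. Summing over the scales gives, for every $x\in W$,
$$|E(x)-E(c)|\le3JLR\omega+2L\gamma_J\le7JLR\omega. \tag{9}$$

Combine (8) with (9), applied at the output and at a minimizer over $W$ of the penalized population loss. The population error of the round is at most $34JLR\omega\le\lambda R/2$. Hence all rounds succeed for $\Phi=F(\cdot;\mathcal P)$, except with probability at most $3M^2e^{-\xi}=1/n$. Lemma 3.11 gives
$$\mathbb E\|\nabla F(x_M;\mathcal P)\|_2\le68M^2L\omega+2G/n.$$
The theorem follows from $n_0\ge n/(2M)$. ∎

### 3.8 Proof of Theorem 3.7

We need a distributional form of the known lower bounds for private sums [HT10, SU16]. We include a proof, using the fingerprinting identity of [BSU17].

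**Lemma 3.12.** *Let $\varepsilon\in(0,3]$, $0\le\delta\le1/(1000n)$ and $n\ge3\sqrt{s\tau}/\varepsilon$. There are an integer $r$ with $\sqrt{s\tau}/\varepsilon\lesssim r\le3\sqrt{s\tau}/\varepsilon$ and random records $X_1,\dots,X_r\in\{\pm1\}^s$ such that every $(\varepsilon,\delta)$-DP estimator $\hat u$ satisfies*
$$\mathbb E\Big\|\hat u-\sum_{i=1}^rX_i\Big\|_1\gtrsim rs.$$

*Proof.* **The case $s\le2000$.** Take $r=\lfloor3/\varepsilon\rfloor$ copies of a uniform $V\in\{\pm1\}^s$. Fix a coordinate $j$, and let $\alpha_\pm=\Pr[\operatorname{sign}\hat u_j\ne V_j\mid V_j=\pm1]$, with $\operatorname{sign}0=1$. Since $re^3\delta\le1/2$, Lemma 2.2(c) gives $1-\alpha_+\le e^3\alpha_-+1/2$. The sign is therefore wrong with probability at least $e^{-3}/4$. Each wrong sign contributes an error of at least $r$.

**The case $s>2000$.** Put
$$\bar\varepsilon=\min\left\{\frac s{300},\frac12\log\frac1{n\delta}\right\},\qquad g=\left\lfloor\frac{\bar\varepsilon}{\varepsilon}\right\rfloor,\qquad r_0=\left\lfloor\sqrt{\frac{s}{300\bar\varepsilon}}\right\rfloor,\qquad r=gr_0.$$
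We have $\bar\varepsilon\ge3$, $g\ge1$ and $r_0\ge1$. Also $\tau/300\le\bar\varepsilon\le\tau$, so $r$ lies in the stated range.

Draw $\mu$ uniformly from $[-1,1]^s$. Given $\mu$, draw $Y_1,\dots,Y_{r_0}\in\{\pm1\}^s$ with independent entries and mean $\mu$. The dataset consists of $g$ copies of each $Y_i$. Let $\bar Y$ be their average, let $a$ be $\hat u/r$ clipped to $[-1,1]^s$, and set $Z_i=\langle a,Y_i-\mu\rangle$.

For a coordinate $j$, the function $\varphi(\mu_j)=\mathbb E[a_j\mid\mu_j]$ is a polynomial. Differentiating the likelihood gives
$$(1-\mu_j^2)\varphi'(\mu_j)=\mathbb E\Big[a_j\sum_i(Y_{ij}-\mu_j)\,\Big|\,\mu_j\Big].$$
By integration by parts, the mean of the left side is $2\mathbb E[\mu_ja_j]$. Since $\mathbb E[\mu_j\bar Y_j]=1/3$, summing over $j$ yields
$$\sum_i\mathbb EZ_i\ge\frac{2s}3-2\,\mathbb E\|a-\bar Y\|_1. \tag{10}$$

Now compute $a'$ in the same way as $a$, after replacing the $g$ copies of $Y_i$ by copies of a fresh draw. Given $\mu$, the vector $a'$ is independent of $Y_i$. Hoeffding's inequality gives $\Pr[\langle a',Y_i-\mu\rangle>t]\le e^{-t^2/(2s)}$ for $t\ge0$. Apply Lemma 2.2(c) conditionally on $\mu$ and all the draws, and then average. This gives
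$$\Pr[Z_i>t]\le e^{\bar\varepsilon-t^2/(2s)}+ge^{\bar\varepsilon}\delta.$$
We have $Z_i\le2s$. Bound the probability by $1$ for $t\le\sqrt{2s\bar\varepsilon}$ and integrate the remaining tail:
$$\mathbb EZ_i\le\sqrt{2s\bar\varepsilon}+\sqrt{\pi s/2}+2sge^{\bar\varepsilon}\delta\le2.2\sqrt{s\bar\varepsilon}+2sge^{\bar\varepsilon}\delta.$$
Since $r\le n$, it follows that
$$\sum_i\mathbb EZ_i\le\frac{2.2s}{\sqrt{300}}+2s\sqrt{n\delta}\le\frac s3.$$
By (10), $\mathbb E\|a-\bar Y\|_1\ge s/6$. Clipping did not increase the error, so the lemma follows. ∎

*Proof of Theorem 3.7.* We prove the empirical bound for all $\varepsilon\le3$, as this is needed for the population bound.

**The loss.** Let $x_{[1]},\dots,x_{[\lfloor d/s\rfloor]}$ be disjoint blocks of $s$ coordinates. On $\mathbb R^s$ define
$$\psi(u)=\max_{\|y\|_2\le G/2}\left\{\langle y,u\rangle-\frac{\|y\|_2^2}{2H}\right\}.$$
Its gradient is the projection of $Hu$ onto the ball of radius $G/2$. A record is either blank, with zero loss, or a pair $(b,w)$ with $\|w\|_2\le G/2$ and loss
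$$f(x;(b,w))=\psi(x_{[b]})-\langle w,x_{[b]}\rangle.$$
These losses are convex. Their gradients are $s$-sparse, bounded by $G$ and $H$-Lipschitz.

**The datasets.** Take $r$ from Lemma 3.12, and set
$$k=\min\{\lfloor d/s\rfloor,\lfloor\theta n/(2r)\rfloor\}\ge1,\qquad m=\lfloor n/k\rfloor\ge r/\theta.$$
For each $b\le k$, independently draw $X^b_1,\dots,X^b_r$ as in the lemma. Give block $b$ the $r$ records $(b,\frac G{2\sqrt s}X^b_i)$ and $m-r$ records $(b,0)$. All other records are blank.

The average $\bar w_b$ of the vectors in block $b$ has norm at most $\theta G/2$. The definition of $\psi$ gives $\psi(u)-\langle\bar w_b,u\rangle\ge-\|\bar w_b\|_2^2/(2H)$. Since $F(0;\mathcal D)=0$, the initial gap is at most $\theta^2G^2/(8H)\le\Gamma$.

**Bounding the empirical gradient.** Given the output $\hat x$, define $\hat u_b=\frac{2\sqrt s\,m}G\nabla\psi(\hat x_{[b]})$. Block $b$ of $\nabla F(\hat x;\mathcal D)$ equals
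$$\frac G{2n\sqrt s}\Big(\hat u_b-\sum_iX^b_i\Big).$$
Conditionally on the other blocks, $\hat u_b$ is an $(\varepsilon,\delta)$-DP function of $X^b_1,\dots,X^b_r$. Lemma 3.12 and the Cauchy–Schwarz inequality on $ks$ coordinates give
$$\mathbb E\|\nabla F(\hat x;\mathcal D)\|_2\gtrsim\frac G{n\sqrt s}\cdot\frac{krs}{\sqrt{ks}}=\frac{Gr\sqrt k}n\gtrsim G\min\left\{\sqrt{\frac{\theta r}n},\ \frac rn\sqrt{\frac ds}\right\}.$$
Substitute $r\gtrsim\sqrt{s\tau}/\varepsilon$. The resulting bound holds on average over the datasets, and hence for one of them.

**Bounding the population gradient.** Let $\mathcal A$ be $\varepsilon$-DP with $\varepsilon\le1$. Given $\mathcal D$, run $\mathcal A$ on $n$ records sampled from $\mathcal D$ with replacement. The population loss of this sample is $F(\cdot;\mathcal D)$. It therefore suffices to show that the combined algorithm is $3\varepsilon$-DP.

Suppose $\mathcal D$ and $\mathcal D'$ differ at index $1$, and let $K\sim\mathrm{Bin}(n,1/n)$ count the draws of that index. Replace these draws by independent uniform indices from $\{2,\dots,n\}$. The modified sample is independent of $K$ and is the same for both datasets. Fix an event, and let $\eta$ be its probability when $\mathcal A$ is run on the modified sample. By Lemma 2.2(c), its probability under $\mathcal D$ is at most
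$$\eta\,\mathbb Ee^{\varepsilon K}\le\eta\exp(e^\varepsilon-1)\le\eta e^{2\varepsilon}.$$
Its probability under $\mathcal D'$ is at least $\eta\,\mathbb Ee^{-\varepsilon K}\ge\eta e^{-\varepsilon}$. ∎

## 4 Examples

The examples in this section are analytic. We report no experiments.

### 4.1 Synthetic Example: A Gate That Moves the Support

Let $\varphi$ be a smooth bump supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and let
$$h(x)=\sum_{i=2}^d\varphi(x_1-i)\sin x_i.$$
The coordinate $x_1$ selects which other coordinate is active. The gradient is $2$-sparse, and $G,H,\Gamma$ are bounded by absolute constants.

Since $\nabla h(ie_1)=e_i$ for $i\ge2$, every $k$-dimensional subspace misses some gradient by a squared distance of at least $1-k/(d-1)$. So the restricted Lipschitz coefficients of [LLH+22] stay bounded away from zero until $k$ is comparable to $d$. Also, the $(i,i)$ entry of the Hessian equals $1$ at $ie_1-\frac\pi2e_i$. Any positive semidefinite matrix that dominates all the Hessians thus has trace at least $d-1$. Neither a fixed subspace nor a fixed matrix removes the dimension here, while Lemma 3.9 applies with $s=2$.

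### 4.2 Why Need Dense Noise Not Hurt Embedding Models?

Suppose an example reads at most $a$ rows of width $b$ from an embedding table and passes them to a head with $c$ parameters. Its gradient is $(ab+c)$-sparse. Whenever Assumption 3.2 holds, Theorem 3.3 gives a rate independent of the number of rows, although every row receives noise at every step.

Definition 3.1 also covers some dense gradients. If each per-example gradient is an $a\times b$ matrix of rank at most one, the gradients lie in a polynomial image of $\mathbb R^{a+b}$. Their linear images in $\mathbb R^{a+b+1}$ have measure zero. The theorem then applies with $s=a+b$, although $d=ab$.

## 5 Related Work

The closest work is [GGK+24], which posed the questions studied here and proved (1) through sparse mean estimation and bias reduction. Earlier, Zhang, Mironov and Hejazinia [ZMH21] obtained a rate of order $\mathrm{polylog}(d)/(\sqrt\varepsilon\,n^{1/4})$ under a stronger sparsity assumption. Our lower bound combines the block-diagonal construction of [GGK+24] with a reduction from mean estimation to stationarity of the kind used in [ABG+23].

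Dimension-independent guarantees for isotropic noise were proved for generalized linear models in [JT14, SSTT21] and under restricted Lipschitz continuity in [LLH+22]. Ma, Marinov and Zhang [MMZ22] replaced the dimension by an assumed bound on the trace of the Hessian, and Zhang et al. [ZLT+24] used a related assumption for nonconvex losses. Given a trace bound, the descent calculation in Section 3.5 follows this line of work. Lemma 3.9 shows that gradient sparsity already implies such a bound, and the noise schedule removes the need to know it.

Algorithm 2 draws on localization in private convex optimization [BST14, FKT20] and on chaining, which was used for private query release in [BBNS19]. Algorithm 3 follows the constructions behind the variational principles of Ekeland [Eke74] and Borwein and Preiss [BP87]. Its convex counterpart is recursive regularization [All18], made private in [ABG+23]. Lowy, Ullman and Wright [LUW24] also obtain small nonconvex gradients from private global minimization, which they use once as a warm start.

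## 6 Conclusion

For smooth nonconvex losses with sparse gradients, the optimal private rate in high dimensions decays as $(n\varepsilon)^{-1/2}$, where the earlier bound decayed as $(n\varepsilon)^{-1/4}$. Under approximate privacy, noisy gradient descent attains this rate without knowing the sparsity. Under pure privacy, a dyadic algorithm determines the empirical rate in every dimension, up to logarithms.

Our bounds leave some cases unresolved. Under approximate privacy with growing $s$, they do not match in low dimensions, which include the dense case $s=d$, or when $H\Gamma\gg G^2$. We also do not know whether the pure-privacy rates can be attained in polynomial time.
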